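\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\ceil}[1]{\lceil#1\rceil}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Flip}{\textsc{Flip}}
\newcommand{\Scan}{\textnormal{\textsc{Scan}}}
\newcommand{\Descend}{\textsc{Descend}}
\DeclareMathOperator{\up}{up}

\title{The Dynamic Optimal Dice Roller: Knuth--Yao Sampling\\
from Word-Sized Weights with Constant-Time Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
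\maketitle

\begin{abstract}
This paper gives a data structure that uses fair coin flips to draw one of $n$ outcomes with probability proportional to its integer weight, while the weights change arbitrarily. On a word RAM with $w$-bit words and $w$-bit weights, we prove that:
(i)~after every update the sampler is \emph{exactly} entropy-optimal in the sense of Knuth and Yao;
(ii)~it occupies $O(n)$ words, is built in $O(n)$ time, and changes a weight in $O(1)$ worst-case time; and
(iii)~a sample takes $O(1)$ expected time if flips are read from a buffer that retains the unused ones, and $O(1+H)$ expected time if they are read one at a time, where $H$ is the current entropy.
With $O(1)$ more words of state, $T$ samples consume at most $2+T2^{-w}$ expected flips beyond their total entropy, even when the updates depend on earlier outputs.
\end{abstract}

\section{INTRODUCTION}

To roll a loaded die with integer weights $a_1,\dots,a_n$ and total $m$ is to turn fair coin flips into an outcome that equals $i$ with probability $p_i=a_i/m$. \citet{ky} determined which samplers use the fewest flips. Their decision trees have a leaf labeled $i$ at depth $j$ exactly when the $j$th binary digit of $p_i$ is 1, and their expected cost is below $H(p)+2$, where $H$ is the Shannon entropy.

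These trees can be exponentially larger than the input. For this reason the Fast Loaded Dice Roller (FLDR) of \citet{fldr} gives up optimality, and obtains a small, fast sampler that costs less than $H(p)+6$ flips. \citet{aldr} lowered the bound to $H(p)+2$, although their sampler still need not be optimal for the given $p$. Both methods are static. In urn processes, in event-driven simulation, and in sampling without replacement, the weights change after every roll. Exact optimality then looks even more expensive, because changing one weight changes $m$ and hence the binary expansion of every nonzero probability.

This paper shows that exact optimality has no asymptotic price, even for changing weights. For weights that fit in a machine word, the Dynamic Optimal Dice Roller (DODR) represents a Knuth--Yao tree in $O(n)$ words and updates it in $O(1)$ worst-case time. It samples in $O(1)$ expected time from a buffered source, or in $O(1+H(p))$ expected time from single flips (Thm.~\ref{thm:main}). We know of no earlier linear-space, exactly optimal sampler with either of these sampling times, even for fixed weights. For changing weights, the best bound we can obtain from earlier work for both operations together is $O(\log n)$.

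The method is to lay out the top of an optimal tree from \emph{estimates} of the probabilities, which are cheap to maintain, and to repair the layout during the roll. No estimate can decide a digit of a probability that lies very near a dyadic rational. We show that, after local corrections, all such errors at one branching are repaired by a single exchange of subtrees. Finding the exchange may need a long search, but the expected length of the search is constant. We then arrange the weights in a hierarchy where good estimates are available at almost every branching that a roll visits.

Section~\ref{sec:prelim} fixes the model and discusses earlier samplers. Section~\ref{sec:refine} reviews the refinement of optimal trees, and Section~\ref{sec:guided} shows how to refine from estimates. Section~\ref{sec:dodr} presents DODR. Section~\ref{sec:seq} extends it so that a whole adaptive sequence of up to $2^w$ rolls wastes at most three flips in expectation.

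\section{PRELIMINARIES}
\label{sec:prelim}

\paragraph{Word RAM model}
Words have $w\ge\log n$ bits, enough to address the $O(n)$ words that we use. Addition, subtraction, multiplication, integer division, shifts, Boolean operations, and finding the most significant bit take constant time on $O(w)$-bit integers. The last operation can be simulated by the others \citep{fw}. Logarithms are in base two, and $n\ge2$.

\paragraph{Random bit model}
The only randomness is a stream of independent fair bits. In the \emph{single-bit model}, $\Flip$ consumes and returns the next bit. In the \emph{buffered model}, an algorithm may also inspect the next $w$ bits and consume any prefix of them in constant time, as fast decoders of prefix codes do \citep{mt}. Its output, its retained state, and its decision to stop must depend only on the consumed bits. The remaining bits are then still fresh.

Our sampler consumes the same bits and returns the same output in both models. Running times below refer to the buffered model unless stated otherwise.

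\paragraph{Problem formulation}
Maintain integers $a_1,\dots,a_n\in[0,2^w)$ with sum $m$. The operation $\textsc{Update}(i,a)$ sets $a_i\gets a$. The operation $\textsc{Sample}$, allowed when $m>0$, returns $i$ with probability exactly $p_i=a_i/m$. Preprocessing and updates may not use random bits.

\paragraph{Discrete distribution generating trees}
The bit strings consumed by a sampler form a binary tree whose leaves are labeled by outputs, called its discrete distribution generating (DDG) tree. For a real $P\ge0$ and an integer $j$, write
\[
\epsilon_j(P)=\floor{2^jP}\bmod 2,\qquad D(P)=\{j:\epsilon_j(P)=1\},
\]
so that $P=\sum_{j\in D(P)}2^{-j}$.

\begin{theorem}[\citet{ky}]
\label{thm:ky}
A DDG tree for $p$ minimizes the expected number of flips if and only if it has exactly $\epsilon_j(p_i)$ leaves labeled $i$ at level $j$, for all $i$ and $j$. Such a tree also minimizes, for every $j$, the probability of using more than $j$ flips. Its expected cost lies in $[H(p),H(p)+2)$, and the constant $2$ cannot be reduced.
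\end{theorem}

We call these trees \emph{entropy-optimal}. The theorem leaves the positions of the leaves within a level unspecified, and our construction relies on this freedom.

\paragraph{Earlier samplers}
Table~\ref{tab:compare} lists the closest methods. Constant-time sampling from changing weights goes back to \citet{hmm} and \citet{mvn}, who take uniform variates as a primitive and do not minimize flips. We borrow from them the grouping of weights by magnitude and the use of lookup tables for very small subproblems.

\begin{table}[H]
\centering\small
\caption{Exact samplers in the single-bit model. The two optimal baselines are explained in Section~\ref{sec:refine}. In the buffered model, the expected sampling time of DODR is $O(1)$.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
Method & Expected flips & Expected time & Update\\
\midrule
Alias \citep{walker} & $<\ceil{\log n}+3$ & $O(\log n)$ & rebuild\\
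FLDR \citep{fldr} & $<H+6$ & $O(1+H)$ & rebuild\\
Amplified FLDR \citep{aldr} & $<H+2$ & $O(1+H)$ & rebuild\\
Level scan \citep{roy} & optimal & $O(n(1+H))$ & $O(1)$\\
\citet{sl} on a tree of sums & optimal & $O(\log n)$ & $O(\log n)$\\
\midrule
DODR & optimal & $O(1+H)$ & $O(1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{REFINEMENT OF ENTROPY-OPTIMAL SAMPLERS}
\label{sec:refine}

When an outcome is divided into several, an optimal tree can be extended below the leaves of that outcome so that it stays optimal. This idea is due to \citet{ky}, and \citet{sl} developed it into an efficient algorithm for two-way divisions. We restate it in the form that we need, with proofs in Appendix~\ref{app}.

\begin{definition}[Refiner]
Let $P=P_1+\dots+P_f$, where $0<P<2$ and $P_c\ge0$. Consider a procedure that receives a level $\ell\in D(P)$, consumes some number $s\ge0$ of bits, and returns a pair $(c,\ell+s)$. A \emph{run} consists of $\ell$ and the consumed string. The procedure is a \emph{refiner} if its halting runs correspond bijectively, through their return values, to the pairs $(c,j)$ with $j\in D(P_c)$.
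\end{definition}

We call the indices $c$ \emph{children}. A random level is \emph{$P$-distributed} if it equals each $j\in D(P)$ with probability $2^{-j}/P$. The \emph{cost} of a refiner is its expected time on a $P$-distributed level.

\begin{proposition}
\label{prop:compose}
\begin{enumerate}
\item[(a)] On a $P$-distributed level, a refiner halts almost surely and returns child $c$ with probability $P_c/P$. Given $c$, the returned level is $P_c$-distributed.
\item[(b)] A refiner of cost $C$, followed by a refiner of cost $C_c$ for a division of the selected $P_c$, is a refiner of cost $C+\sum_c(P_c/P)C_c$.
\item[(c)] A refiner for $1=p_1+\dots+p_n$, started at level $0$, has an entropy-optimal DDG tree.
\end{enumerate}
\end{proposition}

The simplest refiner examines every child at every level, as in \citet{roy}. Put
\[
h_j=\sum_c\epsilon_j(P_c),\qquad N_j=\floor{2^jP}-\sum_c\floor{2^jP_c}.
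\]
Then $0\le N_j<f$, and the identity $\floor{2^jy}=2\floor{2^{j-1}y}+\epsilon_j(y)$ gives
\begin{equation}
\label{eq:count}
h_j+N_j=\epsilon_j(P)+2N_{j-1}.
\end{equation}
Alg.~\ref{alg:scan} walks in a forest that has $h_j$ leaves followed by $N_j$ internal nodes at level $j$.

\begin{algorithm}[H]
\caption{$\Scan(j,d)$: continue from node $d$ of level $j$}
\label{alg:scan}
\begin{algorithmic}[1]
\While{$d\ge h_j$}
\State $d\gets\epsilon_{j+1}(P)+2(d-h_j)+\Flip$;\quad $j\gets j+1$
\EndWhile
\State \Return $(c,j)$, where $c$ is the $(d+1)$th child with $\epsilon_j(P_c)=1$
\end{algorithmic}
\end{algorithm}

\begin{remark}[Arithmetic]
\label{rem:arith}
During a roll every mass has the form $xW$. Here $W$ is an $O(w)$-bit integer available in constant time, and the \emph{scale} $x=X/Y$ is a fixed ratio of positive $O(w)$-bit integers. Levels are unbounded, so we store $j$ as $\min(j,\Lambda)$ together with $\rho=2^jX\bmod 2Y$. The cap $\Lambda=O(w)$ is chosen above every threshold with which we compare a level. Since $\epsilon_j(xW)=1$ exactly when $\rho W\bmod 2Y\ge Y$, reading a digit and advancing a level take constant time and space at any depth.
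\end{remark}

\begin{proposition}
\label{prop:scan}
\begin{enumerate}
\item[(a)] The procedure $\ell\mapsto\Scan(\ell,0)$ is a refiner of cost $O(f\log 2f)$.
\item[(b)] Fix $J\ge0$. Suppose that a procedure calls $\Scan(\ell,0)$ when $\ell>J$. When $\ell\le J$, suppose that it advances one level per consumed bit until it returns or calls $\Scan$, and that its runs up to that moment correspond bijectively to
\begin{itemize}
\item the return values $(c,j)$ with $j\in D(P_c)$ and $j\le J$, and
\item the calls $\Scan(J,h_J+d)$ with $0\le d<N_J$.
\end{itemize}
Then the procedure is a refiner, and its expected time inside $\Scan$ is $O(f^2/(2^JP))$.
\end{enumerate}
\end{proposition}

A division into two parts therefore costs $O(1)$. We call this operation a \emph{split}. Using $\Scan$ with $f=n$ gives the first optimal baseline of Table~\ref{tab:compare}. Splitting along a balanced tree of sums \citep{we} gives the second. Constant time cannot come from faster cumulative sums, because maintaining those under $w$-bit updates takes $\Omega(\log n)$ time per operation \citep{pd}.

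\section{GUIDED REFINEMENT}
\label{sec:guided}

We now refine into many parts at constant cost, given estimates of the parts. An \emph{aligned interval} has the form $[u2^s,(u+1)2^s)$ with integers $u,s\ge0$.

The \emph{layout} of nonnegative integers $R_1,\dots,R_f$ with sum $R$ is defined as follows. Each power $2^s$ in the binary expansion of $R_c$ contributes a \emph{block} of length $2^s$ owned by $c$. The blocks fill $[0,R)$ from left to right in order of decreasing length, with ties broken by owner. As in a canonical prefix code, every block is aligned. A child is \emph{active} if $R_c>0$.

\begin{definition}[Guide]
Let $b\ge\max(f,2)$ be an integer, and let $J$ be the integer with $b^2\le2^JP<2b^2$. Suppose that
\begin{equation}
\label{eq:est}
P_c\le Q_c\le\Bigl(1+\frac1{2b^2}\Bigr)P_c\qquad(c=1,\dots,f),
\end{equation}
and put $R_c=\floor{2^JQ_c}$. A \emph{guide} reports each of the following in constant time: $R$; any $R_c$; the block that contains a given point, and its owner; and the first active child after a given index.
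\end{definition}

\begin{theorem}
\label{thm:guided}
A division with a guide has a refiner of cost $O(1)$.
\end{theorem}

\begin{proof}
Let $M=\floor{2^JP}\ge f^2$ and $M_c=\floor{2^JP_c}$. By Eq.~\eqref{eq:est}, $2^J\sum_c(Q_c-P_c)<1$. Hence
\[
R_c\in\{M_c,M_c+1\},\qquad 1\le M-f+1\le R\le M+1.
\]
Call $c$ \emph{short} if $R_c=M_c+1$. One division tests this, and every short child is active. Say that the layout \emph{overflows} if $R=M+1$. Let $Z$ be the last block, with owner $z$ and length $\sigma$. No block is shorter than $Z$, so the number $f'$ of active children satisfies
\begin{equation}
\label{eq:sigma}
f'\sigma\le R\le M+1.
\end{equation}

\emph{A coarse partition.}
Start with the blocks and the unit intervals of $[R,M)$, if there are any. For each short child $c$, let $\lambda$ be the length of its smallest block. Cut that block into consecutive pieces of lengths $\lambda/2,\lambda/4,\dots,\sigma$, followed by one more piece of length $\sigma$, the \emph{tip} of $c$. If $\lambda=\sigma$, the tip is the whole block. This gives a partition $\Pi_0$ into aligned intervals, which we call cells. The block $Z$ is a cell, and it is the tip of $z$ if $z$ is short.

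\emph{A fine partition.}
Cut each tip into consecutive pieces of lengths $\sigma/2,\dots,1$, followed by a unit \emph{hole}. If $\sigma=1$, the tip is just the hole. The unit intervals of $[R,M)$ are holes too. Label all other cells by their owners. Since $\lambda-1=\lambda/2+\dots+1$, the lengths of the cells labeled $c$ are now exactly the powers of two in $M_c$.

Suppose the layout overflows. Some child is short, because $\sum_cM_c\le M$. Let $c^*$ be the short child of largest index, and exchange the contents of its tip with the contents of $Z$. This does nothing if $c^*=z$. Both intervals are aligned and have length $\sigma$, so all cells remain aligned. The unit $[M,M+1)$ is now the hole of $c^*$.

With or without overflow, call the resulting partition $\Pi$. It refines $\Pi_0$, and its labeled cells lie in $[0,M)$. The number of holes in $[0,M)$ is thus $M-\sum_cM_c=N_J$. Number the holes from $0$, taking those of the short children in order of index and then those of $[R,M)$. Under overflow the last number belongs to $c^*$. So in both cases the holes in $[0,M)$ have numbers $0,\dots,N_J-1$. The number of a given hole can be computed in $O(f)$ time.

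\emph{The procedure.}
Give level $J-s$ to an aligned interval of length $2^s$. The maximal aligned subintervals of $[0,M)$ are
\[
I_\ell=\bigl[\,2^{J-\ell}(\floor{2^\ell P}-1),\ 2^{J-\ell}\floor{2^\ell P}\,\bigr)
\qquad(\ell\in D(P),\ \ell\le J),
\]
and $I_\ell$ has level $\ell$. The operation $\Descend(I,\Pi')$ repeatedly replaces $I$ by its left or right half, according to $\Flip$, until $I$ lies in a cell of $\Pi'$. Alg.~\ref{alg:guided} is the refiner.

\begin{algorithm}[H]
\caption{Guided refinement from level $\ell$}
\label{alg:guided}
\begin{algorithmic}[1]
\If{$\ell>J$} \Return $\Scan(\ell,0)$ \EndIf
\State $I\gets\Descend(I_\ell,\Pi_0)$; let $C$ be the cell of $\Pi_0$ that contains $I$
\If{the layout overflows}
\If{$C=Z$}
\State test all active children to find $c^*$ \label{line:all}
\ElsIf{$C$ is the tip of a child $c$}
\State test the active children after $c$ until one is short; if none is, then $c=c^*$ \label{line:next}
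\EndIf
\EndIf
\State $I\gets\Descend(I,\Pi)$
\If{$I$ is labeled $c$} \Return $(c,\,J-\log|I|)$ \EndIf
\State \Return $\Scan(J,h_J+d)$, where $d$ is the number of the hole $I$
\end{algorithmic}
\end{algorithm}

\emph{Correctness.}
Because $\Pi$ refines $\Pi_0$, the two descents together equal $\Descend(I_\ell,\Pi)$. Aligned intervals are nested or disjoint, so each cell of $\Pi$ in $[0,M)$ lies in exactly one $I_\ell$. The descent therefore ends at a whole cell, and each such cell is reached by exactly one run. The power $2^s$ occurs in $M_c$ exactly when $J-s\in D(P_c)$. Prop.~\ref{prop:scan}(b) now shows that Alg.~\ref{alg:guided} is a refiner.

\emph{Cost.}
To locate a point in $\Pi_0$, ask the guide for its block, and test whether this is the smallest block of a short child. If it is, the piece is determined by the most significant bit of the distance to the last unit of the block. This takes constant time. After the searches on lines~\ref{line:all} and~\ref{line:next}, we know whether $C$ took part in the exchange, and with which cell. We can then locate points of $C$ in $\Pi$ in the same way.

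In the single-bit model, a descent thus takes $O(1)$ time plus $O(1)$ per flip. In the buffered model it takes $O(1)$ time in all: read the next $\log|I|$ bits as a point of $I$, locate its cell, and consume only the bits needed to enter that cell.

Each cell $C$ of $\Pi_0$ or $\Pi$ is entered with probability at most $|C|/M$. Numbering a hole therefore contributes $O(f^2/M)=O(1)$ to the cost. So does $\Scan$, by Prop.~\ref{prop:scan}(b). Finally, the searches on line~\ref{line:next} from different short children examine disjoint sets of active children. Together with the search on line~\ref{line:all}, all possible searches have total length $O(f')$. Each is performed with probability at most $\sigma/M$. Their expected time is $O(f'\sigma/M)$, which is $O(1)$ by Eq.~\eqref{eq:sigma}.
\end{proof}

\begin{example}
Let $f=b=3$ and $2^J(P_1,P_2,P_3)=(3.95,\,3.97,\,4.02)$, and let every $2^JQ_c$ be $4.02$. The blocks are $[0,4)$, $[4,8)$, and $[8,12)$, but $M=11$. Child 3 needs a whole interval of length 4, and its block does not fit. Here $c^*=2$, and the exchange gives
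\[
\underbrace{[0,2),\ [2,3)}_{\text{child }1}\qquad
\underbrace{[3,4)}_{\text{hole}}\qquad
\underbrace{[4,8)}_{\text{child }3}\qquad
\underbrace{[8,10),\ [10,11)}_{\text{child }2}.
\]
\end{example}

We next give two situations in which guides can be maintained in constant time. In both, the stored data do not depend on the scale $x$.

\paragraph{Nearly equal weights}
A \emph{flat array} has an integer parameter $b\ge2$ and an $O(w)$-bit rational parameter $A$. It holds at most $b^8$ entries, whose weights $W$ all satisfy $W\le A\le(1+1/(2b^2))W$.

\begin{proposition}
\label{prop:flat}
A flat array can be stored in space linear in its capacity, so that appending, removing, or replacing an entry takes $O(1)$ worst-case time. For every scale, its total mass has a refiner of cost $O(1)$ into the masses of its entries.
\end{proposition}

\begin{proof}
Keep the entries contiguous, filling a vacated position with the last entry. For $h=1,\dots,8$, divide the positions into consecutive groups of $b^h$ and store the total weight of each group. An operation changes $O(1)$ totals.

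A group of height $h$ consists of $f\le b$ complete subgroups and at most one incomplete subgroup. A split separates the incomplete one. For the complete ones, $Q_c=xb^{h-1}A$ satisfies Eq.~\eqref{eq:est}, so all $R_c$ equal one number $r$. It remains to locate an integer $u<fr$ in the layout. Let $s$ be the highest bit position at which $\floor{u/f}$ and $r$ differ, and let $r'$ be $r$ with bits $0,\dots,s$ cleared. Then bit $s$ of $r$ is 1, and $fr'\le u<f(r'+2^s)$. So $u$ lies in the block of length $2^s$ owned by $1+\floor{(u-fr')/2^s}$. This gives a guide. Apply Thm.~\ref{thm:guided} and Prop.~\ref{prop:compose}(b) at each of the eight heights.
\end{proof}

\paragraph{Few weights of bounded range}
Put $\beta=\ceil{\sqrt{\log 2n}}$ and $L=\beta^2$, so that $2^L\ge2n$. A \emph{small node} with base $k_0$ has $\beta$ children. Their weights and their total all lie in $\{0\}\cup[2^{k_0},2^{k_0+2L})$.

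\begin{proposition}
\label{prop:small}
There is one table, built in $O(n)$ time and space, with the following property. Every small node can maintain $O(1)$ extra words, in $O(1)$ worst-case time per change of a child, so that for every scale it has a refiner of cost $O(1)$.
\end{proposition}

\begin{proof}
Let $\up(y)$ be $y$ rounded up to $\ceil{\log(10\beta^2)}$ significant bits, with $\up(0)=0$. Then $y\le\up(y)\le(1+1/(5\beta^2))y$. For child weights $W_c$, the node stores the packed list of floating-point numbers $\up(2^{-k_0}W_c)$. Each takes $O(\log\beta)$ bits, including its exponent, and a change of one child rewrites one field.

During a roll take $b=\beta$ and compute $y=\up(2^{J+k_0}x)$. The definition of $J$ places $2^{J+k_0}x$ between $\beta^22^{-2L}$ and $2\beta^2$, so $y$ also takes $O(\log\beta)$ bits. The estimates
\[
Q_c=2^{-J}\,y\,\up(2^{-k_0}W_c)
\]
satisfy Eq.~\eqref{eq:est}, since $(1+1/(5\beta^2))^2\le1+1/(2\beta^2)$. The integers $R_c$ depend only on $y$ and the packed list, and $R\le2\beta^2$. For every pair of $y$ and list with $R\le2\beta^2$, tabulate all $O(\beta^2)$ answers of the guide. This takes $2^{O(\beta\log\beta)}=n^{o(1)}$ time and space. Thm.~\ref{thm:guided} completes the proof.
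\end{proof}

\section{DYNAMIC OPTIMAL DICE ROLLER}
\label{sec:dodr}

Call an index $i$ with $a_i>0$ an \emph{item}. DODR arranges the items in a hierarchy and stores the exact total weight of every set in it.

\paragraph{Classes, bands, and windows}
\emph{Class} $k$ contains the items with $2^k\le a_i<2^{k+1}$. A \emph{band} consists of the classes with a common value of $\floor{k/\beta}$. \emph{Window} $v$ consists of the $\beta$ bands whose classes have $\floor{k/L}=v$. The weight of window $v$ is below $n2^{(v+1)L}<2^{vL+2L}$, so the window and each of its bands is a small node with base $vL$. One word records which windows are nonempty.

\paragraph{Tiers}
Each class is divided into a doubly linked list of \emph{tiers} $t=0,1,\dots$. Tier $t$ has capacity $2^t$, and all tiers before the last nonempty one are full. Each tier keeps a doubly linked list of its items and has the fixed parameters
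\[
b_t=2^{1+\floor{t/8}},\qquad G_t=8b_t^2.
\]
Thus $2^t<b_t^8$, $G_t\le b_t^8$, and $G_t=O(2^{t/4})$.

\paragraph{Chunks}
Fix a tier of class $k$, and drop the subscript $t$. The \emph{mantissa} of item $i$ is the integer $g=\floor{a_iG/2^k}\in[G,2G)$. The items with mantissa $g$ are divided into \emph{full chunks} of exactly
\[
s_g=\floor{G^2/g}\in[G/2,\,G]
\]
items, and at most one \emph{open chunk}, which is nonempty and has fewer items. An array indexed by $g$ points to the open chunks.

Measure weights in units of $2^k/G$. An item with mantissa $g$ weighs between $g$ and $g+1$, so each chunk is a flat array with $A=g+1$. The weight $W$ of any full chunk satisfies
\[
G^2-2G<gs_g\le W\le(g+1)s_g\le G^2+G,
\qquad
\frac{G^2+G}{G^2-2G}=1+\frac3{G-2}\le1+\frac1{2b^2}.
\]
Hence \emph{all} full chunks of the tier, whatever their mantissas, form the entries of one more flat array, with $A=G^2+G$. Items and chunks carry pointers to their positions.

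\begin{algorithm}[H]
\caption{Dynamic Optimal Dice Roller, with scale $x$ and starting level $\ell\in D(xm)$}
\label{alg:dodr}
Each step passes the level that it returns to the next. A single sample uses $x=1/m$ and $\ell=0$.
\begin{enumerate}
\item Visit the nonempty windows in decreasing order of index. Split each from the union of the lower ones, until a window is selected.
\item Select a band and then a class, by Prop.~\ref{prop:small}.
\item Visit the nonempty tiers in decreasing order of index. Split each from the union of the lower ones, until a tier is selected.
\item Split the full chunks of the tier from its open chunks.
\item Select a full chunk by Prop.~\ref{prop:flat}, or an open chunk by $\Scan$ with $f=G$.
\item Select an item of the chunk by Prop.~\ref{prop:flat}. Return it with the final level.
\end{enumerate}
\end{algorithm}

We first bound the space and update time, and then the sampling time.

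\begin{theorem}
\label{thm:update}
The hierarchy can be built in $O(n)$ time and maintained deterministically in $O(n)$ words, with $O(1)$ worst-case time per update.
\end{theorem}

\begin{proof}
An update is at most one deletion from a class and one insertion into a class.

\emph{Within a tier.}
To insert an item, append it to the open chunk of its mantissa, creating that chunk if necessary. If the chunk becomes full, append it to the array of full chunks.

To delete an item from a chunk $C$, first check whether its mantissa has an open chunk. If not, remove $C$ from the array of full chunks and declare it open. Now remove the last item of the open chunk. Unless that is the item being deleted, write it over the deleted item in $C$. If $C$ is still full, correct its weight in the array of full chunks. Discard the open chunk if it is empty. Both operations use $O(1)$ flat-array operations.

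\emph{Within a class.}
Insert into the first tier that is not full. After deleting from a tier other than the last nonempty one, move any item of the last nonempty tier into the vacancy. Then correct the totals of the affected tiers, class, band, and window, as well as $m$, the two packed lists, and the word of nonempty windows. All of this takes constant time.

\emph{Space.}
Tier $t$ has at most $2^{t+1}/G_t+G_t$ chunks. Give each a slot of $O(G_t)$ words, and manage the slots with a counter and a free list. The tier then fits in $O(2^t+G_t^2)=O(2^t)$ words.

Allocate tiers and the $O(1)$-word records of classes, bands, and windows on first use, consecutively from zeroed memory, and never release them. Zeroed memory represents an empty tier once $O(1)$ header fields are set, so allocation takes constant time. A class whose size has never exceeded $s$ has allocated tiers of total capacity less than $2s$. An initially empty hierarchy therefore uses $O(n)$ words throughout its first $3n$ insertions into classes. The directory of classes, bands, and windows holds $O(w)$ pointers of $O(\log n)$ bits, which pack into $O(\log n)$ words.

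To continue indefinitely we use global rebuilding \citep{overmars}. Keep the array of weights and three regions of $O(n)$ words: the current hierarchy, a new hierarchy that starts empty, and a region being cleared. Work in phases of $n$ updates. Apply the $u$th update of a phase to the current hierarchy, and also to the new one if it concerns an index below $u$. Then insert index $u$ into the new hierarchy if its present weight is positive, and clear $O(1)$ words of the third region. At the end of the phase the new hierarchy is complete and the third region is zero, so the roles can rotate. Each hierarchy receives at most $3n$ insertions in its lifetime. The first is built by at most $n$ insertions.
\end{proof}

\begin{theorem}
\label{thm:sample}
For every state of the hierarchy and every scale $x$ as in Rem.~\ref{rem:arith} with $0<xm<2$, Alg.~\ref{alg:dodr} is a refiner of cost $O(1)$ for $xm=\sum_ixa_i$.
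\end{theorem}

\begin{proof}
Each step consists of refiners whose masses are stored or are obtained by one subtraction. By Prop.~\ref{prop:compose}, the composition is a refiner, and each set is visited with probability proportional to its weight. Steps 2, 4, and 6 cost $O(1)$, as does Step 5 for full chunks. Three costs remain.

\emph{Windows.}
Let $v_1>v_2>\cdots$ be the nonempty windows. Each is found by one most-significant-bit operation. The $s$th split is performed with probability at most
\[
n2^{(v_s+1)L}/2^{v_1L}\le n2^{(2-s)L}\le2^{(3-s)L}.
\]
So Step 1 performs $O(1)$ splits in expectation.

\emph{Tiers.}
Condition on the selected class, and let $\tau$ be its last nonempty tier. The class has at least $2^\tau$ items, whose weights differ by less than a factor of two. Tiers $0,\dots,t$ hold fewer than $2^{t+1}$ items. The split for tier $t$ is therefore performed with probability at most $2^{t-\tau+2}$, and these bounds sum to $O(1)$.

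\emph{Open chunks.}
The open chunks of tier $t$ hold fewer than $G_t^2$ items. Given the class, they are reached with probability at most $2G_t^2/2^\tau$. By Prop.~\ref{prop:scan}(a), their total contribution is
\[
O\Bigl(2^{-\tau}\sum_{t\le\tau}G_t^3\log G_t\Bigr)
=O\Bigl(2^{-\tau}\sum_{t\le\tau}(t+1)2^{3t/4}\Bigr)=O(1).\qedhere
\]
\end{proof}

The two theorems give our main result.

\begin{theorem}
\label{thm:main}
On a word RAM, DODR maintains $n$ weights in $[0,2^w)$ using $O(n)$ words, $O(n)$ preprocessing time, and $O(1)$ deterministic worst-case time per update. After any sequence of updates that leaves $m>0$, the DDG tree of \textnormal{\textsc{Sample}} is entropy-optimal for the current distribution $p$. A sample takes $O(1)$ expected time in the buffered model, and $O(1+H(p))$ expected time in the single-bit model.
\end{theorem}

\begin{proof}
Combine Thm.~\ref{thm:update}, Thm.~\ref{thm:sample} with $x=1/m$, and Prop.~\ref{prop:compose}(c). Only $\Descend$ uses the buffer, and without it the time grows by $O(1)$ per consumed bit. By Thm.~\ref{thm:ky}, fewer than $H(p)+2$ bits are consumed in expectation.
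\end{proof}

\section{SEQUENCES OF ROLLS}
\label{sec:seq}

Even an optimal sampler can lose almost two flips on each roll. The online method of \citet{ky} loses less than two flips over a whole sequence, and the interval method of \citet{hh} loses less than three, but both compute with integers whose length grows without bound. Randomness recycling keeps a short state. Over $T$ rolls it loses $\varepsilon T+O(\log(d/\varepsilon))$ flips for denominators at most $d$ \citep{recycle}, or $O(\log T)$ flips even for real probabilities \citep{dhs}. These methods are given each distribution as a list or an oracle, and do not address its maintenance under updates.

Thm.~\ref{thm:sample} holds for every scale, so DODR can carry out the online refinement of Knuth and Yao. To keep the numbers short, we truncate the running mass after each roll. When the current level falls in the discarded digits we reset the state, much as \citet{dhs} do when recycling fails.

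\begin{algorithm}[H]
\caption{Rolling with persistent state $(P,\ell)$, initially $(1,0)$, where $K=2w+3$}
\label{alg:seq}
\begin{algorithmic}[1]
\State $(i,\ell')\gets$ Alg.~\ref{alg:dodr} with scale $P/m$ and level $\ell$
\State let $e\ge0$ be the integer with $P^*=2^ePa_i/m\in[1,2)$;\quad $j\gets\ell'-e$
\If{$j\le K$} $(P,\ell)\gets(2^{-K}\floor{2^KP^*},\ j)$
\Else\ $(P,\ell)\gets(1,0)$ \Comment{reset}
\EndIf
\State \Return $i$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:seq}
In the setting of Thm.~\ref{thm:main}, suppose that the updates are chosen from earlier outputs and from randomness independent of the bit stream. Let $p^{(t)}$ be the distribution in force at the $t$th call of Alg.~\ref{alg:seq}. Given all earlier outputs and updates, that call has output distribution $p^{(t)}$ and takes $O(1)$ expected time in the buffered model. For every $T$, the number $F_T$ of bits consumed by the first $T$ calls satisfies
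\[
\E[F_T]\le\sum_{t=1}^T\E\bigl[H(p^{(t)})\bigr]+2+T2^{-w}.
\]
\end{theorem}

\begin{proof}
Let the \emph{history} consist of the outside randomness, the outputs so far, and the record of which calls reset. It determines $P$ and the hierarchy. We claim that, given the history, $\ell$ is $P$-distributed. This is true initially. Suppose it is true before a call. The scale $P/m$ has $O(w)$ bits, so by Thm.~\ref{thm:sample} and Prop.~\ref{prop:compose}(a) the call has the stated output distribution and expected time. Given also its output, $j$ is $P^*$-distributed. The truncated mass has digit set $D(P^*)\cap[0,K]$, so conditioning on $j\le K$ restores the claim. After a reset the claim is trivial.

Use the potential $\varphi=\ell+\log P$, which starts at $0$. A call that returns $i$ consumes
\[
\ell'-\ell=j+e-\ell=\log(1/p_i)+\varphi_{\mathrm{new}}-\varphi_{\mathrm{old}}+\Delta
\]
bits, where $\Delta=j+\log P^*-\varphi_{\mathrm{new}}$. Without a reset, $\Delta\le\log(1+2^{-K})\le2^{1-K}$. With a reset, $\Delta<j+1$, and each value of $j$ has probability at most $2^{-j}$. Therefore
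\[
\E[\Delta]\le2^{1-K}+\sum_{j>K}(j+1)2^{-j}=(K+5)2^{-K}\le2^{-w}.
\]

After summing over the calls, it remains to show that the final potential has mean at most 2. Condition on the history. List $D(P)$ as $j_1<j_2<\cdots$ and put $\pi_s=2^{-j_s}/P$. Since $\sum_{r>s}\pi_r\le\pi_s$, the tail sums of $\pi$ at least halve at each step, so $\sum_ss\pi_s\le2$. Gibbs' inequality with the weights $2^{-s}$ gives
\[
\E[\varphi]=\sum_s\pi_s\log(1/\pi_s)\le\sum_ss\pi_s\le2.\qedhere
\]
\end{proof}

By Thm.~\ref{thm:ky} and the chain rule, every exact sampler needs at least $\sum_t\E[H(p^{(t)})]$ flips on average. The hypothesis on updates matters here: they may not depend on running times or on the number of bits consumed, since these reveal information about $\ell$. Thm.~\ref{thm:main} has no state carried between rolls.

\begin{example}
Let $a_1,\dots,a_n$ be positive letter counts with sum $N<2^w$. Draw a letter, decrement its count, and repeat $N$ times. This produces a uniformly random word with these counts. It takes $O(N)$ expected word operations in the buffered model, and fewer than $\log\binom{N}{a_1,\dots,a_n}+3$ expected flips, for every alphabet size. \citet{bd} achieve a factor $1+O(1/\log N)$ over the entropy. Their time bound counts bit operations and is not implied by ours.
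\end{example}

\section{CONCLUSION}

For word-sized weights, the exact Knuth--Yao optimum is compatible with linear space, constant worst-case update time, and, given a buffered source, constant expected sampling time. The exponential size of explicit optimal trees, which motivated FLDR, is thus no obstacle to rolling optimally, even when the die changes between rolls. Our results are asymptotic. We have not implemented DODR, and its constants, particularly the size of the table in Prop.~\ref{prop:small}, are large. Whether a simplified version can compete with FLDR or the alias method in practice remains open.

\appendix
\section{PROOFS}
\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:compose}]
(a) A run that starts at level $\ell$ and reaches level $j$ has probability
\begin{equation}
\label{eq:run}
(2^{-\ell}/P)\,2^{-(j-\ell)}=2^{-j}/P.
\end{equation}
So each pair $(c,j)$ with $j\in D(P_c)$ is returned with probability $2^{-j}/P$. Summing over $j$ gives $P_c/P$, and summing over $c$ gives 1. The conditional distribution follows by division.

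(b) A final pair determines a unique run of the second refiner. The starting level of that run, together with $c$, determines a unique run of the first. Hence the composition is a refiner. The formula for its cost follows from (a).

(c) Since $D(1)=\{0\}$, the halting runs are the leaves of the DDG tree. There are exactly $\epsilon_j(p_i)$ of them with label $i$ at level $j$, so Thm.~\ref{thm:ky} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scan}]
Consider the nodes $(j,d)$ with $j\ge0$ and $0\le d<h_j+N_j$. Those with $d<h_j$ are leaves, and they correspond bijectively to the pairs $(c,j)$ with $j\in D(P_c)$. We have $N_{-1}=0$, because $P<2$. By Eq.~\eqref{eq:count}, each node is of exactly one of two kinds: a root $(j,0)$ with $j\in D(P)$, or the successor of a unique internal node of level $j-1$ under a unique bit. Tracing backward shows that every node is reached by exactly one run. This proves that the procedure in (a) is a refiner.

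In (b), tracing backward from a node at a level greater than $J$ ends either at a root at such a level or at an internal node of level $J$. By hypothesis, exactly one run reaches each of the latter. The pairs with $j\le J$ are also covered exactly once by hypothesis. So this procedure is a refiner too.

Each level has fewer than $2f$ nodes and takes $O(f)$ time to process. By Eq.~\eqref{eq:run}, the expected time that $\Scan$ spends at levels $j\ge J$ is
\[
O\Bigl(\sum_{j\ge J}f^2\,2^{-j}/P\Bigr)=O\bigl(f^2/(2^JP)\bigr),
\]
which proves (b). For (a), let $j_0=\min D(P)$ and apply the same estimate with $J=j_0+\ceil{\log f}$. Since $2^JP\ge f$, the levels from $J$ onward cost $O(f)$. The levels $j_0,\dots,J-1$ cost $O(f\log f)$.
\end{proof}

\end{document}
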